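# Strict Monotonicity of Sum of Squares Error and Normalized Cut from a Two-Term Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Refining a clustering lowers its Sum of Squares Error and raises its Normalized Cut. Rebagliati (2013) gave conditions under which these changes are strict, and placed them between sums of extreme eigenvalues. Those proofs rest on eigenvalue interlacing and on products of indicator matrices. We obtain the same theorems, with the same bounds, from one short argument that needs neither. Its only tools are the diagonalization of a symmetric matrix and the identity behind the inequality $(x+y)^2/(a+b)\le x^2/a+y^2/b$.

## 1. Introduction

Sum of Squares Error measures how far points lie from the centroids of their clusters. Normalized Cut measures how much edge weight leaves the clusters of a graph, relative to their volumes. Each moves in a fixed direction when a cluster is divided, so minimizing it along a hierarchy cannot select the number of clusters.

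The main result of Rebagliati (2013), stated there as Theorems 6, 9 and 13, makes this quantitative. Suppose that a refinement adds $m\ge1$ clusters.

- For $n$ linearly independent points, the Sum of Squares Error falls by an amount between the sum of the $m$ smallest and the sum of the $m$ largest squared singular values of the data.
- In lower dimension, the fall is still strict if the finer clustering has distinct centroids.
- For a connected graph, the Normalized Cut rises by an amount between the sum of the $m$ smallest and the sum of the $m$ largest nonzero eigenvalues of the normalized Laplacian.

We prove all three statements by following one eigenvector at a time. To each eigenvector we attach a nonnegative score that never decreases under refinement and equals $1$ on the finest clustering. The scores add up to the number of clusters. The change in either functional is therefore a combination of eigenvalues with coefficients in $[0,1]$ that sum to $m$, and the bounds follow.

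### 1.1. Related Literature

The direction of the changes has elementary proofs. For Sum of Squares Error it follows from the classical merging cost in the method of Ward (1963), which is a case of identity (1) below. Weak monotonicity of Normalized Cut is due to Nagai (2007), and Nie et al. (2024) give a direct computation that includes the equality case. These arguments do not give the spectral bounds.

The only published proof we know of those bounds for arbitrary nested clusterings is that of Rebagliati (2013). For each functional it uses a trace formula, a product rule for indicator matrices, and two applications of the interlacing theorem (Haemers, 1995). For low dimensional data it also uses the equality case of interlacing.

Spectral bounds for a single clustering usually come from the principle of Fan (1949) for sums of eigenvalues, as in Zha et al. (2001). The last step in our proof of Theorem 1 is borrowed from the standard proof of that principle. Our scores are also known quantities: Choi & Wang (2026), for example, use them for a single partition under the name *projection masses*. The expression of both functionals through Rayleigh quotients is standard (Zha et al., 2001; von Luxburg, 2007).

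One can shorten the 2013 proof by showing that the difference of two nested indicator matrices is an orthogonal projector of rank $m$, and then quoting Fan's principle. We regard that route as folklore. It still needs the trace formula, the product rule and the proof of the principle. Our simplification is to apply Ward's identity to each eigenvector. The order of the lattice then supplies the inequalities for which the projectors were needed.

Section 2 contains the main argument. Section 3 specializes it to Sum of Squares Error, and Section 4 to Normalized Cut and Ratio Cut.

## 2. Definitions and Preliminaries of Linear Algebra

A *clustering* $\mathcal C$ is a partition of $\{1,\dots,n\}$ into $|\mathcal C|$ nonempty clusters. We write $\mathcal C'\subseteq\mathcal C$, and call $\mathcal C'$ a *refinement* of $\mathcal C$, if each cluster of $\mathcal C'$ lies in a cluster of $\mathcal C$. We write $\mathcal C'\subset\mathcal C$ if moreover $\mathcal C'\ne\mathcal C$. The clustering into singletons is $\bot$, and the one with a single cluster is $\top$. The coarsest common refinement of $\mathcal C$ and $\mathcal D$ is $\mathcal C\wedge\mathcal D$, and their finest common coarsening is $\mathcal C\vee\mathcal D$.

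A *split* divides one cluster in two. Any refinement is reached by a sequence of splits, detaching its clusters one at a time.

For $a,b>0$, and for real numbers or vectors $x,y$,

$$
\frac{\|x\|^2}{a}+\frac{\|y\|^2}{b}-\frac{\|x+y\|^2}{a+b}
=\frac{ab}{a+b}\left\|\frac xa-\frac yb\right\|^2\ \ge\ 0. \tag{1}
$$

Indeed, multiplying either side of the equality by $ab(a+b)$ gives $\|bx-ay\|^2$.

Fix a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and a vector $z\in\mathbb R^n$ with positive entries. Let $z_B$ be $z$ with its entries outside $B$ set to zero, and define

$$
F(\mathcal C)=\sum_{B\in\mathcal C}\frac{z_B^t\mathbf A z_B}{\|z_B\|^2}.
$$

**Theorem 1 (Change under Refinement).** *Let $\mathcal C'\subset\mathcal C$ and $m=|\mathcal C'|-|\mathcal C|$. Then*

$$
\sum_{i=r-m+1}^{r}\lambda_i\ \le\ F(\mathcal C')-F(\mathcal C)\ \le\ \sum_{i=1}^{m}\lambda_i
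$$

*holds with $r=n$. If $\mathbf Az=\lambda_n z$, it also holds with $r=n-1$.*

*Proof of Theorem 1.* Take orthonormal eigenvectors $u_1,\dots,u_n$ for $\lambda_1,\dots,\lambda_n$, choosing $u_n=z/\|z\|$ in the case $r=n-1$. Define the scores

$$
p_i(\mathcal C)=\sum_{B\in\mathcal C}\frac{(u_i^tz_B)^2}{\|z_B\|^2}.
$$

Expanding each $z_B$ in this basis gives, for every clustering,

$$
\sum_{i=1}^n p_i(\mathcal C)=|\mathcal C|,\qquad \sum_{i=1}^n\lambda_i\,p_i(\mathcal C)=F(\mathcal C). \tag{2}
$$

Both $u_i^tz_B$ and $\|z_B\|^2$ are additive over disjoint sets $B$, so by (1) a split never decreases $p_i$. Hence

$$
0\le p_i(\top)\le p_i(\mathcal C)\le p_i(\mathcal C')\le p_i(\bot)=\|u_i\|^2=1. \tag{3}
$$

The differences $t_i=p_i(\mathcal C')-p_i(\mathcal C)$ thus lie in $[0,1]$, and they sum to $m$ by (2). If $r=n-1$, then $p_n(\top)=1$, so $t_n=0$. In both cases, for every real $\theta$,

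$$
F(\mathcal C')-F(\mathcal C)=m\theta+\sum_{i=1}^{r}t_i(\lambda_i-\theta).
$$

For $\theta=\lambda_m$, the right side cannot decrease if we raise $t_1,\dots,t_m$ to $1$ and lower the other $t_i$ to $0$. This gives the upper bound. For $\theta=\lambda_{r-m+1}$, it cannot increase if we raise $t_{r-m+1},\dots,t_r$ to $1$ and lower the others to $0$. This gives the lower bound. □

## 3. Sum of Squares Error

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of $\mathbf X$, and let $\sigma_1^2\ge\dots\ge\sigma_n^2\ge0$ be the eigenvalues of $\mathbf X\mathbf X^t$. A cluster $B$ has sum $s_B=\sum_{j\in B}x_j$ and centroid $\mu_B=s_B/|B|$. The Sum of Squares Error is

$$
\mathrm{SSE}(\mathcal C)=\sum_{B\in\mathcal C}\sum_{j\in B}\|x_j-\mu_B\|^2
=\sum_{j=1}^n\|x_j\|^2-\sum_{B\in\mathcal C}\frac{\|s_B\|^2}{|B|}, \tag{4}
$$

where the second form comes from expanding the squares.

### 3.1. Full dimensional dataset

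The dataset is *full dimensional* if $\mathbf X$ has rank $n$, that is, if $\sigma_n^2>0$. The next statement contains Theorem 6 of Rebagliati (2013).

**Theorem 2 (Strict Monotonicity of Sum of Squares Error).** *For any $\mathbf X$, if $\mathcal C'\subset\mathcal C$ and $m=|\mathcal C'|-|\mathcal C|$, then*

$$
\sum_{i=n-m+1}^{n}\sigma_i^2\ \le\ \mathrm{SSE}(\mathcal C)-\mathrm{SSE}(\mathcal C')\ \le\ \sum_{i=1}^{m}\sigma_i^2. \tag{5}
$$

*In particular, $\mathrm{SSE}(\mathcal C')<\mathrm{SSE}(\mathcal C)$ if $\mathbf X$ is full dimensional.*

*Proof of Theorem 2.* Take $\mathbf A=\mathbf X\mathbf X^t$ and $z=(1,\dots,1)^t$. Then $z_B^t\mathbf Az_B=\|s_B\|^2$ and $\|z_B\|^2=|B|$, so by (4) $\mathrm{SSE}$ is a constant minus $F$. Apply Theorem 1 with $r=n$. □

As in the original paper, two arbitrary clusterings can be compared through their join or their meet. Write $\ell(m)$ and $h(m)$ for the lower and upper bounds in (5), with $\ell(0)=h(0)=0$.

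**Corollary 3.** *Let $\mathcal C,\mathcal D$ be any clusterings, and let $(k_1,k_2)$ be either of the pairs*

$$
\bigl(|\mathcal C|-|\mathcal C\vee\mathcal D|,\ |\mathcal D|-|\mathcal C\vee\mathcal D|\bigr),\qquad
\bigl(|\mathcal C\wedge\mathcal D|-|\mathcal D|,\ |\mathcal C\wedge\mathcal D|-|\mathcal C|\bigr).
$$

*Then $\ell(k_1)-h(k_2)\le \mathrm{SSE}(\mathcal D)-\mathrm{SSE}(\mathcal C)\le h(k_1)-\ell(k_2)$.*

*Proof of Corollary 3.* For the first pair, compare each of $\mathcal C$ and $\mathcal D$ with $\mathcal C\vee\mathcal D$ by (5), and subtract. For the second pair, use $\mathcal C\wedge\mathcal D$. □

These are Theorems 7 and 8 of Rebagliati (2013), in whose printed statements $\wedge$ and $\vee$ are interchanged.

### 3.2. Non full dimensional dataset

When $\sigma_n^2=0$ the lower bound in (5) may vanish, but identity (1) decides strictness directly. A clustering is called *proper* if its centroids are pairwise distinct. The next statement contains Theorem 9 of Rebagliati (2013).

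**Theorem 4 (Strict Monotonicity in Any Dimension).** *If $\mathcal C'\subset\mathcal C$ and $\mathcal C'$ is proper, then $\mathrm{SSE}(\mathcal C')<\mathrm{SSE}(\mathcal C)$.*

*Proof of Theorem 4.* By (4) and (1), splitting a cluster into $S$ and $T$ lowers $\mathrm{SSE}$ by Ward's cost

$$
\frac{|S|\,|T|}{|S|+|T|}\,\|\mu_S-\mu_T\|^2\ \ge\ 0.
$$

In a sequence of splits from $\mathcal C$ to $\mathcal C'$, the last one produces two clusters of $\mathcal C'$. Their centroids differ, so its cost is positive. □

## 4. Normalized Cut and Ratio Cut

Let $G$ be a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with symmetric nonnegative weight matrix $\mathbf W=(w_{jk})$. Let $d_j=\sum_k w_{jk}>0$ and $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$. The normalized Laplacian is $\mathbf L=\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$. With $\operatorname{vol}(B)=\sum_{j\in B}d_j$ and $\operatorname{cut}(S,T)=\sum_{j\in S,\,k\in T}w_{jk}$, the Normalized Cut is

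$$
\mathrm{NCUT}(\mathcal C)=\sum_{B\in\mathcal C}\frac{\operatorname{cut}(B,V\setminus B)}{\operatorname{vol}(B)}.
$$

This standard definition is the one used in the proofs of Rebagliati (2013), through the trace formula of Lemma 11 there. The sum displayed in that paper over pairs of clusters $i<j$ must be read as a sum over $i\ne j$, since otherwise its lower bound fails on a triangle.

The next statement is Theorem 13 of that paper, with $\mathcal C=\top$ also allowed.

**Theorem 5 (Strict Anti-Monotonicity of Normalized Cut).** *If $\mathcal C'\subset\mathcal C$ and $m=|\mathcal C'|-|\mathcal C|$, then*

$$
0<\sum_{i=n-m}^{n-1}\lambda_i(\mathbf L)\ \le\ \mathrm{NCUT}(\mathcal C')-\mathrm{NCUT}(\mathcal C)\ \le\ \sum_{i=1}^{m}\lambda_i(\mathbf L). \tag{6}
$$

*Proof of Theorem 5.* Take $\mathbf A=\mathbf L$ and $z=(\sqrt{d_1},\dots,\sqrt{d_n})^t$. For every $y\in\mathbb R^n$,

$$
(\mathbf D^{1/2}y)^t\,\mathbf L\,(\mathbf D^{1/2}y)=y^t(\mathbf D-\mathbf W)y=\frac12\sum_{j,k}w_{jk}(y_j-y_k)^2. \tag{7}
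$$

This is nonnegative and, since $G$ is connected, vanishes exactly for constant $y$. So $\mathbf Lz=0$ and $\lambda_{n-1}(\mathbf L)>\lambda_n(\mathbf L)=0$. Taking $y$ to be the indicator vector of $B$ gives $z_B^t\mathbf Lz_B=\operatorname{cut}(B,V\setminus B)$. Also $\|z_B\|^2=\operatorname{vol}(B)$, so $F=\mathrm{NCUT}$. Apply Theorem 1 with $r=n-1$. □

Merging two clusters of a minimizer shows that the minimum Normalized Cut increases strictly with the number of clusters. The subtraction in Corollary 3 also applies, with $\ell$ and $h$ now taken from (6), and gives

$$
\ell(k_1)-h(k_2)\le \mathrm{NCUT}(\mathcal C)-\mathrm{NCUT}(\mathcal D)\le h(k_1)-\ell(k_2).
$$

This recovers Corollary 14 of Rebagliati (2013), and Theorems 15 and 16 with their signs and lattice symbols corrected.

The Ratio Cut has $|B|$ in place of $\operatorname{vol}(B)$. By (7) it equals $F$ for $\mathbf A=\mathbf D-\mathbf W$ and $z=(1,\dots,1)^t$. This matrix is positive semidefinite with kernel spanned by $z$, so (6) holds for the Ratio Cut with the eigenvalues of $\mathbf D-\mathbf W$.

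## 5. Discussion

The spectral bounds for all three functionals come from the two sums (2) and the chain of inequalities (3). The proof diagonalizes a single matrix, which does not depend on the clustering. It associates no matrix or subspace with a clustering, and so never has to compare two spectra.

The special features of each functional come from the same source. The null eigenvalue of a Laplacian drops out of the lower bound because its score is already $1$ at $\top$. Strictness for low dimensional data follows from the remainder term in (1), the identity that also makes the scores monotone.

## References

Choi, Michael C. H. and Wang, Youjia. Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466, 2026.

Fan, Ky. On a theorem of Weyl concerning eigenvalues of linear transformations. I. *Proceedings of the National Academy of Sciences USA*, 35:652–655, 1949.

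Haemers, W. H. Interlacing eigenvalues and graphs. *Linear Algebra and its Applications*, 226–228:593–616, 1995.

Nagai, Ayumu. Inappropriateness of the criterion of k-way normalized cuts for deciding the number of clusters. *Pattern Recognition Letters*, 28(15):1981–1986, 2007.

Nie, Feiping, Pei, Shenfei, Zheng, Zengwei, Wang, Rong, and Li, Xuelong. A greedy strategy for graph cut. arXiv:2412.20035, 2024.

Rebagliati, Nicola. Strict monotonicity of sum of squares error and normalized cut in the lattice of clusterings. In *ICML*, PMLR 28(2):163–171, 2013.

von Luxburg, Ulrike. A tutorial on spectral clustering. *Statistics and Computing*, 17(4):395–416, 2007.

Ward, Joe H., Jr. Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58(301):236–244, 1963.

Zha, Hongyuan, He, Xiaofeng, Ding, Chris H. Q., Gu, Ming, and Simon, Horst D. Spectral relaxation for k-means clustering. In *NIPS*, pp. 1057–1064, 2001.
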